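# Continual learning with linear features: one potential, a short proof, and a larger step size

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner meets environments one at a time. It must fit each of them with a model of fixed size, without losing accuracy on those it has left behind. Peng and Risteski proved that their algorithm DPGrad achieves this when the environments share a low-dimensional linear representation. Most of their proof is a two-stage study of gradient descent on a non-convex objective: first the escape from a saddle point, then local convergence.

We give a short proof of their theorem that has no stages. One quantity, the norm of the residual divided by the norm of an explicit signal vector, contracts at every iteration. The proof covers the unmodified algorithm with its original parameters. It also allows a step size that does not depend on the dimension, the number of environments or the target accuracy.

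## 1 Introduction

Training on a new task tends to destroy what a model learned on earlier ones, and few methods provably prevent this when the representation itself is being trained. Peng and Risteski [11] obtained such a guarantee for a model made of one shared feature map and one linear classifier per environment. Their main theorem states that, for linear features, *doubly projected gradient descent* (DPGrad) fits each new environment while staying accurate on all earlier ones at every iteration. Their separate lower bound for non-linear features is not our subject.

The difficult part of the theorem is learning one new feature. This amounts to running gradient descent on $\frac12\|b-Bu\|^2$, over a matrix $B$ and a vector $u$, from a small random point near the saddle at the origin. The proof in [11] splits $B$ into signal and noise and cuts the trajectory at a stopping time. On each side of that time, it carries three coupled estimates through an induction.

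**One potential for the whole trajectory.** Let $\|b\|=1$, and consider the residual $e=b-Bu$ and the signal $z=u+B^\top b$. For gradient flow with balanced factors, meaning $B^\top B=uu^\top$, one has
$$
\frac{d}{dt}\log\|e\|\le-\|u\|^2,\qquad \frac{d}{dt}\log\|z\|\ge 1-\|u\|^2 .
$$
The first bound says little near the saddle, and the second says little near a minimizer. In their difference, $\|u\|^2$ cancels. Thus $\|e\|/\|z\|$ decays at unit rate throughout, and there is no need to know when $u$ becomes large.

We carry out this argument for discrete steps and unbalanced factors, with two outcomes.

1. We obtain a complete proof of the theorem in which the non-convex analysis consists of three identities and two short inductions. The only outside result used is the standard bound on the norm of a Gaussian matrix.
2. If the targets have norm at most $D$ and their new components have norm at least $1/D$, the step size can be $1/(100D)$. Up to logarithms, the number of iterations per environment drops from $d^6k^5D^{18}/\epsilon^3$ to $D^2$. Here $d$ is the dimension, $k$ the number of environments and $\epsilon$ the accuracy.

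## 2 Our results

### 2.1 Setup

We work in the linear model of [11]. There are $k$ distributions $\mathcal D_1,\dots,\mathcal D_k$ on $\mathbb R^d\times\mathbb R$, and $r\le d$ features. Under $\mathcal D_i$, the label of $x$ is $y=\langle w_i,x\rangle$, where $w_i=U^\star v_i^\star$ for a common matrix $U^\star\in\mathbb R^{d\times r}$. Hence the spaces
$$\mathsf S_0=\{0\},\qquad \mathsf S_i=\operatorname{span}(w_1,\dots,w_i)$$
have dimension at most $r$.

In environment $i$, the learner may change a feature matrix $U\in\mathbb R^{d\times r}$ and a classifier $v_i\in\mathbb R^r$. The classifier is frozen when the environment ends. The loss on environment $j$ is
$$L_j(U,v)=\tfrac12\,\mathbb E_{(x,y)\sim\mathcal D_j}(x^\top Uv-y)^2 .$$

### 2.2 The guarantee for DPGrad

The assumptions are those of [11]. They involve constants $D\ge1$ and $\nu>0$, and hold for every $i\le k$.

**Assumption 2.1** (Distribution). Under $\mathcal D_i$, $\mathbb E[x]=0$ and $\mathbb E[xx^\top]=I$.

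**Assumption 2.2** (Range). $\|w_i\|\le D$.

**Assumption 2.3** (Signal). The distance from $w_i$ to $\mathsf S_{i-1}$ is zero or lies in $[1/D,D]$.

**Assumption 2.4** (Bit complexity). $w_i\in\nu\mathbb Z^d$.

DPGrad, given as Algorithm 1 below, has three parameters: an initialization scale $\sigma$, a step size $\eta$ and an iteration count $T$.

**Theorem 2.5** (Continual learning with linear features). *Suppose Assumptions 2.1–2.4 hold. Let $\epsilon,\delta\in(0,1)$ and $\lambda=2\sqrt d+\sqrt{2\log(4k/\delta)}$. Run DPGrad with any parameters such that*
$$
0<\sigma\le\frac{\delta\sqrt\epsilon}{200\,r\lambda^2\sqrt D},\qquad
0<\eta\le\frac1{100D},\qquad
T\ge\frac{32D}{\eta}\log\frac D\tau, \tag{1}
$$
*where $\tau=\min\{\sigma^2,\nu/5\}$. With probability at least $1-\delta$, the following hold for every $i\le k$.*

- ***No forgetting.*** *At every moment of environment $i$, $L_j(U,v_j)\le\epsilon$ for all $j<i$.*
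- ***Accuracy.*** *At the end of environment $i$, $L_i(U,v_i)\le\epsilon$, and the column space of $U$ is $\mathsf S_i$.*

**Remark 2.6** (The original parameters). The choice in [11] is
$$
\sigma=\tilde O\Big(\frac{\epsilon}{d^2kD^4}\Big),\qquad
\eta=O\Big(\frac{\sigma^3}{k^2D^5}\Big),\qquad
T=O\Big(\frac D\eta\log\frac{Dkd}{\epsilon\nu}+\frac D\eta\log\frac k\sigma\Big),
$$
with suitable hidden factors. It satisfies (1) for $\delta=1/k$, since then $r\lambda^2=O(d^2\log k)$. Theorem 2.5 therefore contains the theorem of [11].

## 3 Related work

**Continual learning.** DPGrad is related to projection methods such as orthogonal gradient descent [6]. From [11] we keep the reduction to matrix factorization, the separation of old and new features, and the induction that keeps $U$ well conditioned. All three are proved again here. L. Peng, Giampouras and Vidal [12] study a more general continual factorization problem with a different, SVD-based algorithm. We know of no other proof of the guarantee for DPGrad.

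**Matrix factorization from small initialization.** The two-stage scheme of [11] follows Ye and Du [15]. Our vector $z$ is a version of their symmetrized factor, and it also appears in the first stage of [11]. The near-conservation of $B^\top B-uu^\top$ is central to Du, Hu and Lee [5] and to Arora et al. [1]. Controlling its drift through the decrease of the loss, as in our Lemma 4.4, is also a known idea; compare [10]. Over-parameterized problems of general rank, with milder step-size conditions than those of [15], are treated in [7, 13].

**Potential functions.** Ratios of noise to signal are a familiar tool for randomly initialized gradient descent [2, 3]. We place the entire residual in the numerator, so that contraction of the ratio gives convergence of the loss directly. We have not seen this potential used for the present problem.

Single-stage rates for linear networks are known in terms of an initial imbalance, margin or spectral gap [1, 8, 14, 16]. These quantities vanish as $\sigma\to0$, so those rates do not give the logarithmic dependence on $\sigma$ in (1). Moon [9] uses state-dependent Lyapunov functions to prove convergence, for almost every initialization in an explicit region, when both factors are vectors.

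## 4 Continual learning with linear features

This section proves Theorem 2.5 from five lemmas, whose full proofs are in Appendix A.

### 4.1 Algorithm

DPGrad stores the column space $\mathsf W$ and the row space $\mathsf V$ of the features learned so far. It trains $U$ only on their orthogonal complements.

> **Algorithm 1: DPGrad** [11]
>
> Start with $U=0$, $\mathsf W=\{0\}$ and $\mathsf V=\{0\}$. For $i=1,\dots,k$:
>
> 1. Draw $G\in\mathbb R^{d\times r}$ and $\xi\in\mathbb R^r$ with fresh independent $N(0,1)$ entries. Set $U\leftarrow U+\sigma P_{\mathsf W^\perp}GP_{\mathsf V^\perp}$ and $v_i\leftarrow\sigma\xi$.
> 2. Repeat $T$ times the simultaneous update
> $$U\leftarrow U-\eta P_{\mathsf W^\perp}\nabla_UL_i(U,v_i)P_{\mathsf V^\perp},\qquad v_i\leftarrow v_i-\eta\nabla_vL_i(U,v_i).$$
> 3. Round $Uv_i$ to a nearest point $\hat w_i$ of $\nu\mathbb Z^d$.
> 4. If $\|P_{\mathsf W^\perp}\hat w_i\|\ge1/D$, set $\mathsf W\leftarrow\mathsf W+\mathbb R\hat w_i$ and $\mathsf V\leftarrow\mathsf V+\mathbb Rv_i$.
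> 5. Set $U\leftarrow P_{\mathsf W}UP_{\mathsf V}$.

**Parameters.** Put $\rho=\lambda\sigma$, which will bound the norm of the initialization. From (1),
$$
\tau\le\rho^2,\qquad \rho\le\frac{\sqrt\epsilon}{200\sqrt D},\qquad \exp\Big(-\frac{\eta T}{16D}\Big)\le\frac{\tau^2}{D^2}. \tag{2}
$$

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The orthogonal projection onto a subspace $\mathsf X$ is $P_{\mathsf X}$. The *state* $(A_i,\mathsf W_i,\mathsf V_i)$ is the value of $(U,\mathsf W,\mathsf V)$ at the end of environment $i$, and $i=0$ refers to the start. When the iteration index is omitted, a prime denotes the next iterate.

### 4.2 Analysis

The argument has four steps.

1. Section 4.2.1 removes the distributions from the problem.
2. Section 4.2.2 splits an environment into a least-squares problem and a factorization problem.
3. Section 4.2.3 solves the factorization problem using the potential $\|e\|/\|z\|$. This is the new part.
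4. Section 4.2.4 chains the environments together.

#### 4.2.1 Reduction

Since $y=x^\top w_j$ and $\mathbb E[xx^\top]=I$ under $\mathcal D_j$,
$$
L_j(U,v)=\tfrac12\|w_j-Uv\|^2,\qquad
\nabla_UL_j=-(w_j-Uv)v^\top,\qquad
\nabla_vL_j=-U^\top(w_j-Uv). \tag{3}
$$

#### 4.2.2 Decomposition

The following property will be passed from each environment to the next.

**Definition 4.1** (Regular state). State $i$ is *regular* if $\mathsf W_i=\mathsf S_i$ and
$$A_i=\sum_\ell s_\ell\, p_\ell q_\ell^\top,\qquad \frac1{4\sqrt D}\le s_\ell\le2\sqrt D,$$
where $(p_\ell)$ and $(q_\ell)$ are orthonormal bases of $\mathsf W_i$ and $\mathsf V_i$.

State $0$ is regular, with an empty sum. Now fix an environment $i$ that starts from a regular state, abbreviated $(A,\mathsf W,\mathsf V)$. After $t$ gradient steps, write the feature matrix as $A+B_t$ and the classifier as $v_{i,t}$. Define
$$
b=P_{\mathsf W^\perp}w_i,\qquad u_t=P_{\mathsf V^\perp}v_{i,t},\qquad
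f_t=P_{\mathsf W}w_i-Av_{i,t},\qquad e_t=b-B_tu_t .
$$
Thus $f_t$ is the residual on the old features, and $e_t$ is the residual on the new one.

**Lemma 4.2** (Decoupling). *We have $B_t=P_{\mathsf W^\perp}B_tP_{\mathsf V^\perp}$ and $w_i-(A+B_t)v_{i,t}=f_t+e_t$. Moreover,*
$$
B_{t+1}=B_t+\eta\,e_tu_t^\top,\qquad u_{t+1}=u_t+\eta\,B_t^\top e_t. \tag{4}
$$
*If $\|v_{i,0}\|\le\rho$, then $\|f_T\|\le\tau$.*

#### 4.2.3 Convergence

In this subsection we study the recursion (4), with $e_t=b-B_tu_t$, on its own. The only hypotheses on $b,\eta,\rho$ are
$$
\|b\|=1,\qquad 0<\eta\le\tfrac1{100},\qquad 0<\rho\le\tfrac1{10},\qquad \|B_0\|,\|u_0\|\le\rho. \tag{5}
$$
Other nonzero targets will be handled by rescaling. Define
$$
z=u+B^\top b,\qquad \Delta=B^\top B-uu^\top,\qquad H=\|u\|^2I+BB^\top .
$$

**Lemma 4.3** (One step).
$$e'=(I-\eta H)e-\eta^2(e^\top Bu)\,e, \tag{6}$$
$$\Delta'=\Delta+\eta^2\big(\|e\|^2uu^\top-B^\top ee^\top B\big), \tag{7}$$
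$$z'=(1+\eta)z-\eta\,uu^\top z-\eta\,\Delta u. \tag{8}$$

The imbalance $\Delta$ moves only at second order in $\eta$. Its movement can be charged to the decrease of $\|e\|$, and this keeps the iterates bounded.

**Lemma 4.4** (Stability). *Under (5), for all $t$,*
$$
\|e_t\|\le1+\rho^2,\qquad
\|\Delta_t\|\le\rho^2+3\eta\,(1+\rho^2-\|e_t\|),\qquad
\|B_t\|,\|u_t\|\le2 .
$$

**Lemma 4.5** (Contraction). *Assume (5) and $\|z_0\|\ge100\rho^2$. Then, for all $t$, $z_t\ne0$ and*
$$
\frac{\|e_{t+1}\|}{\|z_{t+1}\|}\le\Big(1-\frac\eta2\Big)\frac{\|e_t\|}{\|z_t\|}.
$$
*Consequently, $\|e_t\|\le\rho^{-2}\exp(-\eta t/2)$.*

**Outline of the proof.** Ignore the last terms of (6) and (8). Then one step multiplies $\|e\|$ by at most $1-\eta\|u\|^2$, and $\|z\|$ by at least $1-\eta\|u\|^2+\eta$. The last term of (6) is of second order, so the only issue is to show that $\|\Delta\|$ is small compared with $\|z\|$. This follows from Lemma 4.4, the bound already obtained on the ratio, and the elementary inequality $\|e\|+\|z\|\ge1$.

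#### 4.2.4 Induction

We return to the setting of Section 4.2.2. Call the initialization of environment $i$ *good* if $\|B_0\|,\|v_{i,0}\|\le\rho$ and, in the case $b\ne0$,
$$
\big\|u_0+B_0^\top b/\|b\|\big\|\ge100\sqrt D\rho^2. \tag{9}
$$

**Lemma 4.6** (One environment). *Suppose state $i-1$ is regular and the initialization of environment $i$ is good. Then:*

1. *State $i$ is regular.*
2. *Throughout environment $i$, including its end, $\|U\|\le2\sqrt D$ and $UP_{\mathsf V_{i-1}}=A_{i-1}$.*
3. *The final classifier satisfies $\|w_i-A_iv_i\|\le2\tau$ and $\|P_{\mathsf V_i^\perp}v_i\|\le\rho$.*

**Proof of Theorem 2.5.** Suppose first that every initialization is good. By induction, Lemma 4.6 applies to every environment. In particular, $A_i$ has column space $\mathsf S_i$.

Let $U$ be the feature matrix at the end of environment $j$ or at any later moment. The spaces $\mathsf V_i$ are nested, so repeated use of part 2 gives $UP_{\mathsf V_j}=A_j$. By parts 2 and 3 and by (2),
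$$
\|w_j-Uv_j\|\le\|w_j-A_jv_j\|+\|U\|\,\|P_{\mathsf V_j^\perp}v_j\|\le2\tau+2\sqrt D\rho\le\sqrt\epsilon .
$$
By (3), this proves both loss guarantees.

It remains to bound the probability that some initialization is bad. Condition on a history in which the first $i-1$ are good, so that state $i-1$ is regular.

An $m\times n$ matrix of independent $N(0,1)$ entries has norm greater than $\sqrt m+\sqrt n+s$ with probability at most $\exp(-s^2/2)$ [4, Theorem II.13]. Hence $\|G\|,\|\xi\|\le\lambda$, and so $\|B_0\|,\|v_{i,0}\|\le\rho$, except with probability $\delta/(2k)$.

If $b\neq0$, then $\dim\mathsf V_{i-1}=\dim\mathsf S_{i-1}<\dim\mathsf S_i\le r$. We may therefore fix a unit vector $q\perp\mathsf V_{i-1}$. The inner product of $q$ with the vector in (9) is
$$\sigma\big(q^\top\xi+b^\top Gq/\|b\|\big)\sim N(0,2\sigma^2).$$
Its density is at most $1/(2\sigma)$. So (9) fails with probability at most
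$$100\sqrt D\rho^2/\sigma=100\sqrt D\lambda^2\sigma\le\delta/(2r).$$

The case $b\ne0$ arises only for the at most $r$ indices with $w_i\notin\mathsf S_{i-1}$. Summing over the first bad index bounds the failure probability by $k\cdot\frac{\delta}{2k}+r\cdot\frac\delta{2r}=\delta$. ∎

## 5 Conclusion

Escape from the saddle and local convergence of DPGrad follow from the same contraction inequality. Treating them together shortens the proof and removes the need for a step size that is polynomially small in $d$, $k$ and $1/\epsilon$. Like the algorithm in [11], our analysis uses population gradients, and it would be useful to know how much sampling noise the potential tolerates. Another question is whether a matrix version of the ratio can handle environments that introduce several features at once.

## A Missing proofs from Section 4

### A.1 Proof for Section 4.2.2

**Proof of Lemma 4.2.** Each increment of $U$ in steps 1 and 2 has the form $P_{\mathsf W^\perp}(\cdot)P_{\mathsf V^\perp}$, and hence so does $B_t$. Thus $B_tv_{i,t}=B_tu_t$, and the residual is $f_t+e_t$. Since $A=P_{\mathsf W}AP_{\mathsf V}$, we have $f_t\in\mathsf W$, while $e_t\in\mathsf W^\perp$.

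By (3), a gradient step adds $\eta e_tu_t^\top$ to $U$, and adds $\eta A^\top f_t+\eta B_t^\top e_t$ to the classifier. The last two terms lie in $\mathsf V$ and $\mathsf V^\perp$ respectively. This gives (4), as well as
$$f_{t+1}=(I-\eta AA^\top)f_t .$$
By regularity, the eigenvalues of $\eta AA^\top$ on $\mathsf W$ lie in $[\eta/(16D),1]$. Also $\|f_0\|\le D+2\sqrt D\rho\le2D$. By (2), $\|f_T\|\le2D\cdot\tau^2/D^2\le\tau$. ∎

### A.2 Proofs for Section 4.2.3

**Proof of Lemma 4.3.** Expanding $B'u'=(B+\eta eu^\top)(u+\eta B^\top e)$ gives (6).

The matrices $B'^\top B'$ and $u'u'^\top$ have the same first-order term, $\eta(B^\top eu^\top+ue^\top B)$. Subtracting them gives (7).

For (8), substitute $e=b-Bu$ and $B^\top Bu=\|u\|^2u+\Delta u$:
$$
\begin{aligned}
(z'-z)/\eta&=B^\top e+(b^\top e)u\\
&=z-\big(\|u\|^2+u^\top B^\top b\big)u-\Delta u\\
&=z-uu^\top z-\Delta u. \qquad ∎
\end{aligned}
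$$

**Proof of Lemma 4.4.** The first two bounds hold at $t=0$. Indeed $\|e_0\|\le1+\rho^2$, and $-\rho^2I\preceq\Delta_0\preceq\rho^2I$.

Suppose they hold at time $t$. Then $\|\Delta\|\le1$ and $\|Bu\|\le1+\|e\|\le2.01$, so
$$\|u\|^4=\|Bu\|^2-u^\top\Delta u\le5+\|u\|^2 .$$
Hence $\|u\|^2\le3$ and $\|B\|^2\le\|u\|^2+\|\Delta\|\le4$. This is the third bound at time $t$, and it implies $0\preceq\eta H\preceq I$.

Put $g=e^\top He=\|u\|^2\|e\|^2+\|B^\top e\|^2$. From $(I-\eta H)^2\preceq I-\eta H$ we get
$$\|e\|^2-\|(I-\eta H)e\|^2\ge\eta g .$$
Both norms on the left are at most $1.01$, so they differ by at least $2\eta g/5$. The last term of (6) has norm at most $\eta^2\|B^\top e\|\,\|u\|\,\|e\|\le\eta^2g/2$. Therefore $\|e\|-\|e'\|\ge\eta g/3\ge 0$, and (7) gives
$$\|\Delta'-\Delta\|\le\eta^2g\le3\eta\,(\|e\|-\|e'\|).$$
The first two bounds follow at time $t+1$. ∎

**Proof of Lemma 4.5.** By Lemma 4.4, $\|z\|\le4$ at all times. Hence
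$$
1-\|e\|\le b^\top(b-e)=\langle u,B^\top b\rangle\le\tfrac14\|u+B^\top b\|^2\le\|z\|. \tag{10}
$$

Suppose that at time $t$ we have $z\ne0$ and $\|e\|/\|z\|\le1/(50\rho^2)$. This holds at $t=0$. By (10),
$$\rho^2\le\rho^2\|e\|+\rho^2\|z\|\le\tfrac3{100}\|z\| .$$
Lemma 4.4 and (10) now give
$$\|\Delta\|\le2\rho^2+3\eta\,(1-\|e\|)\le\tfrac1{10}\|z\|,$$
and so $\|\Delta u\|\le\|z\|/5$.

Set $\alpha=1-\eta\|u\|^2\in(0,1]$. Then $0\preceq I-\eta H\preceq\alpha I$, and $\eta\,|e^\top Bu|\le5\eta\le1/20$. From (6) and (8),
$$
\|e'\|\le\Big(\alpha+\frac\eta{20}\Big)\|e\|,\qquad
\|z'\|\ge\Big(\alpha+\frac{4\eta}5\Big)\|z\| .
$$
Thus $z'\ne0$, and the ratio is multiplied by at most
$$
\frac{\alpha+\eta/20}{\alpha+4\eta/5}=1-\frac{3\eta/4}{\alpha+4\eta/5}\le1-\frac\eta2 .
$$
This proves the contraction at time $t$ and restores the hypothesis at time $t+1$. Finally,
$$\|e_t\|\le\frac{(1-\eta/2)^t}{50\rho^2}\,\|z_t\|\le\rho^{-2}\exp(-\eta t/2). \qquad ∎$$

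### A.3 Proof for Section 4.2.4

**Proof of Lemma 4.6.** The vector $w_i$ lies in $\nu\mathbb Z^d$, so in step 3 the point $\hat w_i$ is at least as close to $Uv_i$ as $w_i$ is. By Lemma 4.2,
$$
\|\hat w_i-w_i\|\le2\|f_T+e_T\|\le2\tau+2\|e_T\|. \tag{11}
$$
Also, $A$ and $B_t$ have orthogonal row spaces and orthogonal column spaces. Hence $(A+B_t)P_{\mathsf V}=A$ and $\|A+B_t\|=\max\{\|A\|,\|B_t\|\}$. Up to step 5, part 2 therefore only requires $\|B_t\|\le2\sqrt D$.

**Case 1: $b=0$.** The recursion (4) becomes
$$B'=B(I-\eta uu^\top),\qquad u'=(I-\eta B^\top B)u .$$
Since $\eta\rho^2\le1$, induction gives $\|B_t\|,\|u_t\|\le\rho$ for all $t$. In particular $\|e_T\|\le\rho^2$.

As $w_i\in\mathsf W$, (11) and (2) give $\|P_{\mathsf W^\perp}\hat w_i\|\le4\rho^2<1/D$. So step 4 does nothing, step 5 restores $U=A$, and the state is unchanged. Since $\mathsf S_i=\mathsf S_{i-1}$, parts 1 and 2 hold. Part 3 holds because $w_i-Av_i=f_T$ and $P_{\mathsf V^\perp}v_i=u_T$.

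**Case 2: $\beta=\|b\|\in[1/D,D]$.** The pair $(B_t/\sqrt\beta,\,u_t/\sqrt\beta)$ follows (4) with unit target $p=b/\beta$ and step size $\eta\beta\le1/100$. Its initial norms are at most $\tilde\rho=\rho/\sqrt\beta\le1/10$. By (9), its initial signal has norm at least $100\sqrt D\rho^2/\sqrt\beta\ge100\tilde\rho^2$. Lemmas 4.4 and 4.5, together with (2), give
$$
\|B_t\|,\|u_t\|\le2\sqrt\beta,\qquad
\|e_T\|\le\frac{\beta^2}{\rho^2}\exp\Big(-\frac{\eta\beta T}2\Big)\le\frac{\tau^2}{\rho^2}\le\tau .
$$

By (11), $\|\hat w_i-w_i\|\le4\tau<\nu$. Hence $\hat w_i=w_i$, and the test in step 4 succeeds. Since $\|b-B_Tu_T\|\le\tau\le\beta/2$, we have $u_T\ne0$. Put $q=u_T/\|u_T\|$. Steps 4 and 5 produce
$$
\mathsf W_i=\mathsf W\oplus\mathbb Rp=\mathsf S_i,\qquad
\mathsf V_i=\mathsf V\oplus\mathbb Rq,\qquad
A_i=A+s\,pq^\top,
$$
where $p\perp\mathsf W$, $q\perp\mathsf V$ and $s=p^\top B_Tq$. We have $s\le\|B_T\|\le2\sqrt D$, and
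$$
s=\frac{\beta-p^\top e_T}{\|u_T\|}\ge\frac{\beta/2}{2\sqrt\beta}\ge\frac1{4\sqrt D}.
$$
This proves parts 1 and 2.

Finally, $v_i\in\mathsf V_i$ and $w_i\in\mathsf W_i$. So $P_{\mathsf V_i^\perp}v_i=0$, and $w_i-A_iv_i=P_{\mathsf W_i}(f_T+e_T)$ has norm at most $2\tau$. This proves part 3. ∎
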